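# Last-Iterate Rates of a First-Order Primal-Dual Method for Nonlinear Convex Cone Programming: The Role of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variant Auxiliary Problem Principle (VAPP) of Zhao and Zhu decomposes a nonlinear convex cone program with $n$ variables and $m$ coupling constraints by means of a smooth, strongly convex core function. Its averaged iterates converge at rate $O(1/t)$. This paper studies the iterates themselves, without error bounds or strong convexity of the problem. For every admissible core, the KKT residual of the last iterate is $O(t^{-\alpha})$ for all $\alpha<2^{-m-1}$. Neither the exponent nor the constant depends on $n$, and the constraints may be nonlinear and nonsmooth. Exponential dependence on $m$ is necessary: for every nonquadratic scalar core, applied coordinatewise, the best exponent that holds uniformly in $n$ is $e^{-\Theta(m)}$, already on linear equations. For quadratic cores, a monotone potential gives the tight rate $O(1/\sqrt t)$ for all $n$ and $m$.

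## 1 Introduction

The subject of this paper is the Nonlinear Convex Cone Programming (NCCP) problem

$$
\text{(P):}\qquad \min_{u\in\mathbf U}\ G(u)+J(u)\qquad\text{s.t.}\quad \Theta(u)=\Omega(u)+\Phi(u)\in-\mathbf C .
$$

Here $\mathbf U\subset\mathbf R^n$ is closed and convex, and $\mathbf C\subset\mathbf R^m$ is a closed convex cone with dual cone $\mathbf C^*$. The functions $G,J$ are convex. The mappings $\Omega,\Phi$ are $\mathbf C$-convex, meaning that their inner product with any $p\in\mathbf C^*$ is convex. Only $G$ and $\Omega$ are assumed smooth.

In decomposition methods, $u$ collects the decisions of many subsystems, $\mathbf U$ contains their local constraints, and $\Theta$ describes the resources they share. Thus $n$ is often very large while $m$ is small.

### 1.1 Previous work on NCCP and motivation of further study

Extending the method of Cohen and Zhu [2], Zhao and Zhu [1] proposed the following scheme. Let $\Pi$ be the projection onto $\mathbf C^*$, and let $D(u,v)=K(u)-K(v)-\langle\nabla K(v),u-v\rangle$ for a core function $K$.

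**VAPP (constant parameters).** From $u^0\in\mathbf U$ and $p^0\in\mathbf C^*$, compute

$$
\begin{aligned}
q^k&=\Pi\big(p^k+\gamma\Theta(u^k)\big),\\
u^{k+1}&=\arg\min_{u\in\mathbf U}\ \langle\nabla G(u^k),u\rangle+J(u)+\langle q^k,\nabla\Omega(u^k)u+\Phi(u)\rangle+\tfrac1\epsilon D(u,u^k),\\
p^{k+1}&=\Pi\big(p^k+\gamma\Theta(u^{k+1})\big).
\end{aligned}
$$

When $\mathbf U$, $J$ and $\Phi$ are separable, an additive core splits the primal step into independent subproblems.

For convex (P), the results of [1] give convergence of the iterates, an $O(1/t)$ rate for their averages, and linear convergence under an error bound. As noted there, that error bound is hard to verify for nonlinear constraints. In general, therefore, the decisions and prices actually exchanged by the subsystems have no rate. We address three questions.

1. Does the last iterate have a rate under the basic assumptions alone?
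2. Does that rate survive as the number of subsystems grows?
3. How does it depend on the core function?

### 1.2 Related work

A first line of work concerns Euclidean methods. The last-iterate rate $O(1/\sqrt t)$ is known for Douglas–Rachford splitting and ADMM [3, 4], and for extragradient methods with Lipschitz operators [5, 6]. These results do not cover a nonsmooth coupling $\langle p,\Phi(u)\rangle$. For nonlinear constraints, last-iterate rates are available for different schemes that use momentum and varying penalties [7, 8].

A second line concerns Bregman methods. Azizian et al. [9] obtain local rates under regularity conditions at the solution. Cai et al. [10] show that optimistic multiplicative weights has no uniform last-iterate rate. The recent paper [11] uses a relay of blocks to show that the best-iterate exponent of that method decays exponentially with the dimension. These two negative results involve the entropy, whose gradient is not Lipschitz. For the cores considered here, the best iterate always has rate $O(1/\sqrt t)$.

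Several ideas in the proofs come from elsewhere. The comparison of successive tail averages follows Shamir and Zhang [12]. Bounding the variation of a sequence by its distances to fixed points is a standard device for Fejér sequences [13]. The approximation lemma combines the duality argument of Cybenko [14] with the Fourier norms of Barron [15]. The lower bound resembles the energy cascade of Tao [16].

### 1.3 Contributions and organization of this paper

- **(i)** The main result, Theorem 2, gives the rate $O(t^{-\alpha})$ for every $\alpha<2^{-m-1}$ and every admissible core, uniformly in $n$. The exponent is also independent of the conditioning of the core.
- **(ii)** Theorem 3 shows that the exponent must decay exponentially in $m$ for each nonquadratic core of the form $\sum_i\kappa(u_i)$.
- **(iii)** Theorem 1 gives the tight rate $O(1/\sqrt t)$ for quadratic cores, with nonlinear and nonsmooth constraints.

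Section 2 contains the preliminaries. Sections 3 and 4 treat quadratic and general cores. Section 5 gives the lower bound, and Section 6 discusses the scope of the results. The technical proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions and the KKT residual

Write $w=(u,p)$ and $L(u,p)=(G+J)(u)+\langle p,\Theta(u)\rangle$.

**Assumption 1.**

- (H₁) $J$ is proper, convex and l.s.c., and is finite somewhere on $\mathbf U$.
- (H₂) $G$ is convex on $\mathbf R^n$, with $B_G$-Lipschitz gradient.
- (H₃) $\Omega$ is differentiable and $\mathbf C$-convex on $\mathbf R^n$, and $\Phi$ is $\mathbf C$-convex on $\mathbf U$. For each $u\in\mathbf U$, the mapping $v\mapsto\nabla\Omega(u)v+\Phi(v)$ is $\tau$-Lipschitz on $\mathbf U$.
- (H₄) $\langle p,\Omega\rangle$ has $B_\Omega$-Lipschitz gradient whenever $p$ is one of the multipliers $p^k,q^k$.
- (H₅) $L$ has a saddle point $w^*=(u^*,p^*)$ on $\mathbf U\times\mathbf C^*$. We put $R=\|w^0-w^*\|$.

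By integration along segments, (H₃) makes $\Theta$ $\tau$-Lipschitz. If $\Omega$ or $\Phi$ is affine, the Lipschitz condition in (H₃) follows from the one in [1].

For a $\beta$-strongly convex core, the step condition of [1] is $\epsilon(B_G+B_\Omega+\gamma\tau^2)<\beta$. Rescaling $K$, $\Theta$, $p$ and $u$ reduces this to the case $\epsilon=\gamma=\beta=1$.

**Assumption 2.** $K$ is $1$-strongly convex with $B$-Lipschitz gradient, $\epsilon=\gamma=1$, and
$$\sigma:=1-B_S-\tau^2>0,\qquad\text{where } B_S=B_G+B_\Omega .$$

Accuracy is measured by the KKT residual
$$
\operatorname{res}(u,p)=\operatorname{dist}\Big(0,\ \partial\big(L(\cdot,p)+I_{\mathbf U}\big)(u)\times\big(\mathcal N_{\mathbf C^*}(p)-\Theta(u)\big)\Big),
$$
where $I_{\mathbf U}$ is the indicator function and $\mathcal N$ is the normal cone. Since $\mathcal N_{\mathbf C^*}(p)=(-\mathbf C)\cap p^\perp$, the saddle point inequalities give
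$$
\|\Pi(\Theta(u))\|\le\operatorname{res}(w),\qquad
|(G+J)(u)-(G+J)(u^*)|\le(\|u-u^*\|+\|p\|+\|p^*\|)\operatorname{res}(w).
$$
Hence every rate for the residual is also a rate for feasibility and suboptimality.

### 2.2 Descent inequalities

Define
$$
z^k=(u^{k+1},q^k),\qquad r_k=\|z^k-w^k\|,\qquad \ell_k=L(z^k)+\tfrac{\tau^2}2\|u^{k+1}-u^k\|^2,
$$
and $\mathcal D(w,w')=D(u,u')+\frac12\|p-p'\|^2$. Nonexpansiveness of $\Pi$ gives
$$
\|z^k-w^{k+1}\|=\|q^k-p^{k+1}\|\le\tau\|u^{k+1}-u^k\|,\qquad \|p^{k+1}-p^k\|\le\sqrt2\,r_k. \tag{1}
$$

The first two inequalities below are the two halves of Lemma 1 in [1]. Section 4 depends on keeping them separate.

**Lemma 1 (Primal and dual descent inequalities).** *Under Assumptions 1 and 2, for all $u\in\mathbf U$ and $p\in\mathbf C^*$,*
$$\ell_k-L(u,q^k)\le D(u,u^k)-D(u,u^{k+1})-\tfrac\sigma2\|u^{k+1}-u^k\|^2,\tag{2}$$
$$L(u^{k+1},p)-\ell_k\le\tfrac12\|p-p^k\|^2-\tfrac12\|p-p^{k+1}\|^2-\tfrac12\|q^k-p^k\|^2,\tag{3}$$
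$$L(u^{k+1},p^{k+1})-L(u,p^{k+1})\le(B+1)\|u^{k+1}-u^k\|\,\|u-u^{k+1}\|.\tag{4}$$
*Consequently,*
$$\mathcal D(w^*,w^{k+1})+\tfrac\sigma2r_k^2\le\mathcal D(w^*,w^k),\qquad \operatorname{res}(w^{k+1})\le(B+3)r_k.\tag{5}$$

*Proof.* See Appendix A₁. ∎

Since $p^*=\Pi(p^*+\Theta(u^*))$, induction with (5) keeps $p^k$ and $q^k$ within $\sqrt{2B}\,R$ of $p^*$. It is therefore enough to check (H₄) on that ball.

## 3 Last-iterate rate of VAPP with a quadratic core function

For $k\ge1$, define
$$V_k=L(u^k,q^k)-L(u^{k+1},p^k)-\tfrac12r_k^2 .$$

**Lemma 2 (A monotone potential).** *Suppose Assumptions 1 and 2 hold with $K=\frac12\|\cdot\|^2$. For all $k\ge1$,*
$$\tfrac\sigma4r_k^2\le V_k\le3r_{k-1}^2,\qquad V_{k+1}\le V_k .$$

*Proof.* See Appendix A₂. ∎

**Theorem 1 (Tight rate for quadratic cores).** *Suppose Assumptions 1 and 2 hold and $K$ is quadratic. Then*
$$\operatorname{res}(w^{t+1})\le\frac{14BR}{\sigma\sqrt t}\qquad(t\ge1).$$
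*The order $t^{-1/2}$ cannot be improved, even for $n=m=1$.*

*Proof.* First let $K=\frac12\|\cdot\|^2$, so that $B=1$. By (5), $\sum_kr_k^2\le R^2/\sigma$. Lemma 2 gives
$$\tfrac\sigma4\,t\,r_t^2\le\sum_{k=1}^tV_k\le3R^2/\sigma,$$
and $\operatorname{res}(w^{t+1})\le4r_t$ proves the bound.

For a general quadratic core, use the inner product defined by $\nabla^2K$. The constants $B_G,B_\Omega,\tau$ remain valid, and $R$ and the residual each change by a factor at most $\sqrt B$.

For sharpness, take $K=u^2/2$, $G=J=0$, $\mathbf U=\mathbf R$, $\mathbf C=\{0\}$ and $\Theta(u)=\omega u$. The iteration matrix is a rotation plus $O(\omega^2)$, and $\operatorname{res}(w)=\omega\|w\|$. Choose $\omega=c/\sqrt t$ with $c$ small. ∎

## 4 Last-iterate rate of VAPP with a general core function

**Theorem 2 (A rate independent of the number of variables).** *Suppose Assumptions 1 and 2 hold, and let $0<\alpha<2^{-m-1}$. There is a constant $C$, depending only on $m,\alpha,B,\sigma$, such that*
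$$\operatorname{res}(w^t)\le C\,R\,t^{-\alpha}\qquad(t\ge1).$$

The proof examines the last $s$ iterations as $s$ decreases. Their diameter shrinks almost like $\sqrt s$ unless the multipliers move. The multipliers can drift at only boundedly many scales. They can also oscillate, but each new round of oscillation needs a new direction in $\mathbf R^m$ and costs at most a square root.

### 4.1 Estimates on the last iterations

Add (2) at iteration $k$ with $u=u^{j+1}$ to (3) at iteration $j$ with $p=q^k$. The terms $L(u^{j+1},q^k)$ cancel, so for all $j,k$,
$$
\begin{aligned}
&\ell_k-\ell_j+\tfrac\sigma2\|u^{k+1}-u^k\|^2+\tfrac12\|q^j-p^j\|^2\\
&\qquad\le\big[D(u^{j+1},u^k)-D(u^{j+1},u^{k+1})\big]+\tfrac12\big[\|q^k-p^j\|^2-\|q^k-p^{j+1}\|^2\big].
\end{aligned}\tag{6}
$$
The first bracket telescopes in $k$ and is affine in $u^{j+1}$. The second telescopes in $j$ and is affine in $q^k$.

Fix $t$. For $1\le s\le t$, let $W_s=\{t-s,\dots,t-1\}$. Let $\bar q_s$ and $\bar\ell_s$ be the means of $q^k$ and $\ell_k$ on $W_s$, and put
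$$
\rho(s)=\operatorname{diam}\{w^k,z^k,w^{k+1}:k\in W_s\},\qquad
\pi(s)=\frac1s\sum_{k\in W_s}\big(\|p^k-\bar q_s\|+\|q^k-\bar q_s\|\big).
$$
Summing (6) over $j,k\in W_s$ gives
$$\sum_{k\in W_s}r_k^2\le\frac{B+1}\sigma\,\rho(s)^2.\tag{7}$$

**Lemma 3 (Contraction when the multipliers move little).** *There is $C_0=C_0(B)$ such that, if an integer $Q\ge6$ divides $S\le t$, then*
$$\rho(S/Q)^2\le C_0\big(Q^{-1}\rho(S)^2+Q^2\rho(S)\pi(S)\big).$$

*Proof.* See Appendix A₃. ∎

Put $b=2^m\alpha<\frac12$, and fix an integer $Q\ge6$ with $C_0/Q\le\frac12Q^{-2b}$. The *scales* are $1,Q,Q^2,\dots,T$, where $T$ is the largest power of $Q$ not exceeding $t$. We may assume $\rho(1)>0$, since otherwise $\operatorname{res}(w^t)=0$. For a scale $S$, define
$$X(S)=\frac{\rho(S)}{\rho(T)\,S^b},\qquad Y(S)=\max_{\text{scales }S'\ge S}X(S').$$
Call a scale $S\ge Q$ *critical* if $X(S/Q)\ge Y(S)$. For critical $S$,
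$$\rho(S/Q)\ge Q^{-b}\rho(S),\qquad \rho(S')\le(QS'/S)^b\rho(S)\quad\text{for all scales }S'\ge S.\tag{8}$$
Lemma 3 now gives $\delta=\delta(B,b)>0$ such that
$$\pi(S)\ge17\delta\rho(S)\qquad\text{at every critical scale.}\tag{9}$$

Subtract a constant from $G$ so that $\bar\ell_T=0$. For $\eta\ge0$, call a point $a\in\operatorname{conv}\{q^k:k\in W_S\}$ an *$\eta$-anchor at scale $S$* if
$$\tfrac12\|a-p^{j+1}\|^2-\tfrac12\|a-p^j\|^2\le\ell_j+\eta\qquad(j\in W_S).$$

**Lemma 4 (Anchors restrict later motion of the multipliers).** *Let $S$ be critical. The following statements hold with $C=C(B,b)$.*

*(i) The mean of $q^k$ on an interval $I\subset W_S$ is an $\eta$-anchor at scale $S$ with $\eta=C\rho(S)^2/|I|$. Each $q^k$, $k\in W_S$, is one with $\eta=C\rho(S)\big(r_k+\rho(S)/S\big)$.*

*(ii) If $a,a'$ are $\eta$-anchors at scale $S$ and $s\le S$ is critical, then*
$$\langle a-p^t,p^k-p^t\rangle\le C\rho(s)^2+\eta s\qquad(k\in W_s),\tag{10}$$
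$$\sum_{k\in W_s}|\langle a-a',p^{k+1}-p^k\rangle|\le C\rho(S)\rho(s)+2\eta s.\tag{11}$$

*Proof.* See Appendix A₄. ∎

### 4.2 Proof of Theorem 2

All constants below depend only on $m,\alpha,B,\sigma$. Let $N$ be a large power of $Q$, to be chosen in Step 2. For a scale $S\ge N$, divide $W_S$ into $N$ equal intervals. By (7), there is $S_0\ge N$ such that, for $S\ge S_0$,
$$\text{the mean of }\|q^k-p^k\|\text{ on each interval is at most }\delta\rho(S)/8.\tag{12}$$

Call a critical scale $S\ge S_0$ *drifting* if two of the $N$ interval means of $q^k$ are at least $\delta\rho(S)$ apart. Otherwise call it *oscillating*.

*Step 1. There are boundedly many drifting scales.*

At a drifting scale $s$, choose interval means $a_s,a_s'$ with
$$\|a_s-a_s'\|\ge\delta\rho(s),\qquad\|a_s-p^t\|\ge\delta\rho(s)/2.$$
Let $e_s$ and $f_s$ be the unit vectors along $a_s-a_s'$ and $a_s-p^t$. Partition the unit sphere of $\mathbf R^m$ into finitely many sets of diameter at most $1$. Group the drifting scales according to the sets containing $e_s$ and $f_s$. It suffices to bound the size of one group.

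Let $S$ be the largest scale of a group and $s$ any member. Then $\langle e_S,e_s\rangle\ge\frac12$ and $\langle f_S,f_s\rangle\ge\frac12$. The points $a_S,a_S'$ are anchors with $\eta=CN\rho(S)^2/S$. Since $s$ is critical and $2b<1$, (8) gives $\eta s\le C\rho(s)^2$.

Average (10), with $a=a_S$, over the interval defining $a_s$. Using (12), we obtain
$$\tfrac{\delta^2}{16}\rho(S)\rho(s)\le C\rho(s)^2 .$$
Thus $\rho(s)\ge c\rho(S)$ throughout the group.

Also by (12), the means of $\langle e_S,p^k\rangle$ on the intervals defining $a_s$ and $a_s'$ differ by at least $\delta\rho(s)/4$. Put $\theta=\delta/(8N)$. Deleting the last $\lfloor\theta s\rfloor$ indices affects only the last interval, and changes its mean by at most $\delta\rho(s)/8$. Therefore
$$\sum_{\theta s<t-k\le s}|\langle e_S,p^{k+1}-p^k\rangle|\ge\delta\rho(s)/8\ge c\rho(S).$$
Each index $k$ occurs in at most $1+\log_Q(1/\theta)$ of these sums. By (11), the sum over all of $W_S$ is at most $C\rho(S)$. Hence the group has bounded size.

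*Step 2. The oscillating scales form at most $m$ rounds.*

Let $S_1$ be the largest oscillating scale, if there is one. Given $S_i$, let $S_{i+1}$ be the largest oscillating scale $s<S_i$ such that $\rho(s)/s\ge\rho(S_i)/\sqrt{S_i}$. Stop when no such scale exists. Then
$$\rho(S_i)/S_i\ge\rho(S_l)/\sqrt{S_l}\qquad(l<i).\tag{13}$$

We construct vectors $v_i=(q^j-q^{j'})/\rho(S_i)$, with $j,j'\in W_{S_i}$, such that
$$
r_j^2,\ r_{j'}^2\le\frac{(B+1)\rho(S_i)^2}{\sigma\delta S_i},\qquad
\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)\ge\delta.\tag{14}
$$
These vectors are linearly independent in $\mathbf R^m$, so the sequence $(S_i)$ has at most $m$ terms.

Suppose $v_1,\dots,v_{i-1}$ have been found. Let $P$ be the orthogonal projection onto their span, and write $\rho=\rho(S_i)$. For $l<i$, the two points defining $v_l$ are anchors with $\eta=C\rho(S_l)^2/\sqrt{S_l}$. By (11) and (13), the variation of $\langle v_l,p^k\rangle$ on $W_{S_i}$ is at most $C\rho$. The $v_l$ have norm at most $1$ and Gram determinant at least $\delta^{2m}$. Hence
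$$\sum_{k\in W_{S_i}}\|P(p^{k+1}-p^k)\|\le C_1\rho,$$
where $C_1$ does not depend on $N$. Fix $N\ge C_1/\delta$.

Let $a(k)$ be the mean of $q$ on the interval containing $k$. The last estimate and (12) show that $\|P(q^k-a(k))\|$ has mean at most $2\delta\rho$ on $W_{S_i}$.

On the other hand, (9) and (12) show that $\|q^k-\bar q_{S_i}\|$ has mean at least $8\delta\rho$. Since $S_i$ is oscillating, $\|a(k)-\bar q_{S_i}\|\le\delta\rho$. It follows that $\|(I-P)(q^k-a(k))\|$ has mean at least $5\delta\rho$.

Choose one of the $N$ intervals uniformly at random, and then choose $j,j'$ independently and uniformly in it. By convexity, $\|(I-P)(q^j-q^{j'})\|$ has expectation at least $5\delta\rho$. It is at most $\rho$, so it is at least $\delta\rho$ with probability at least $4\delta$. By (7), each of the two bounds on $r$ in (14) fails with probability at most $\delta$. Some pair therefore satisfies (14).

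*Step 3. Each round costs at most a square root.*

We always have $Y(S/Q)\le Q^bY(S)$. If $S$ is not critical, then $Y(S/Q)=Y(S)$. If $S$ is critical, then $Y(S/Q)\le Q^bX(S)$.

Round $i$ consists of the oscillating scales $s\le S_i$ that exceed $S_{i+1}$, or of all remaining ones if $S_i$ is the last term. For such $s$ we have $\rho(s)/s\le\rho(S_i)/\sqrt{S_i}$. Hence
$$
X(s)=\frac{\rho(s)^{1-b}\,(\rho(s)/s)^b}{\rho(T)}\le\frac{\rho(S_i)}{\rho(T)}\,S_i^{-b/2}\le\sqrt{Y(S_i)} .
$$
By Step 1, only boundedly many critical scales are not oscillating. Consequently
$$Y(S_1)\le CT^{-b},\qquad Y(S_{i+1})\le C\sqrt{Y(S_i)},$$
and $Y(1)\le C\sqrt{Y(S_i)}$ for the last term. If there is no oscillating scale, then $Y(1)\le CT^{-b}$.

Step 2 now gives $Y(1)\le CT^{-b/2^m}\le Ct^{-\alpha}$. Finally, (1) and (5) give $\rho(T)\le CR$ and
$$\operatorname{res}(w^t)\le(B+3)\rho(1)\le(B+3)\rho(T)Y(1)\le CRt^{-\alpha}.\qquad∎$$

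## 5 Lower bound for every nonquadratic additive core function

Let $K(u)=\sum_{i=1}^n\kappa(u_i)$, where $\kappa:\mathbf R\to\mathbf R$ is $1$-strongly convex with $B$-Lipschitz derivative. We consider linear equations, that is, (P) with
$$G=J=0,\qquad\mathbf U=\mathbf R^n,\qquad\mathbf C=\{0\},\qquad\Theta(u)=Au-\mathbf b .$$

**Theorem 3 (Exponential loss in the number of constraints).** *There is an absolute constant $\lambda>1$ with the following property. Let $\kappa$ be nonquadratic and $0<\tau<1$. There is $c=c(\kappa,\tau)>0$ such that, for all $m\ge150$ and $t\ge1$, some system of at most $m$ independent linear equations with $\|A\|\le\tau$, and some starting point, give*
$$\|Au^t-\mathbf b\|\ \ge\ c\,R\,t^{-\lambda^{3-m/50}}\ >\ 0 .$$

We first construct an orbit whose energy passes from slow oscillations to faster ones, and then reproduce it with the given core. The orbit solves
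$$
\xi^{k+1}=\xi^k-\Lambda\big(P^k+\Lambda\nabla\Psi(\xi^k)\big),\qquad P^{k+1}=P^k+\Lambda\nabla\Psi(\xi^{k+1}),\tag{15}
$$
where $\Lambda$ is a positive diagonal matrix.

Call $\Psi$ *$\varepsilon$-admissible* if $\Psi=\frac12\|\cdot\|^2+\sum_jF_j$, where the sum is finite and:

- each $F_j$ is a smooth, compactly supported function of a subset of the coordinates;
- each coordinate belongs to at most three of these subsets;
- writing $F_j(x)=\int e^{i\langle\zeta,x\rangle}\hat F_j(\zeta)\,d\zeta$, we have $\int(1+\|\zeta\|)^3|\hat F_j(\zeta)|\,d\zeta\le\varepsilon$.

**Proposition 1 (An orbit that speeds up late).** *There is an absolute $\lambda>1$ such that the following holds for every $\varepsilon>0$ and all $T_0\ge T_*(\varepsilon)$. Let $N\ge1$ and $1\le t\le T_0^{\lambda^N}$ be integers. On $\mathbf R^{50(N+2)}$ there exist $\Lambda$ with $\|\Lambda\|\le2T_0^{-2/3}$, an $\varepsilon$-admissible $\Psi$ equal to $\frac12\|\xi\|^2$ for $\|\xi\|\le\frac12$, and a solution of (15) with*
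$$
\max_{k\le t}\|\xi^k\|\le\tfrac32,\qquad\Psi(\xi^0)\le1,\qquad\|P^0\|\le2,\qquad\|\Lambda\nabla\Psi(\xi^t)\|\ge\frac1{2T_0}.
$$

*Proof.* See Appendix A₅. ∎

**Lemma 5 (Approximation by a nonquadratic core).** *Let $\kappa$ be nonquadratic, with conjugate $h=\kappa^*$. There is $\varepsilon(\kappa)>0$ such that, in any dimension, every $\varepsilon(\kappa)$-admissible $\Psi$ is a uniform limit on $\{\|\xi\|\le2\}$ of functions*
$$\tilde\Psi(\xi)=\frac1M\sum_{i=1}^nh(\langle a_i,\xi\rangle+y_i)-\langle v,\xi\rangle+v_0,\qquad M,n\in\mathbb N.\tag{16}$$

*Proof.* See Appendix A₆. ∎

*Proof of Theorem 3.* Take $N=\lfloor m/50\rfloor-2$ and $T_0=\max\{T_*,t^{\lambda^{-N}}\}$, with $T_*$ large in terms of $\kappa$ and $\tau$. Apply Proposition 1 with $\varepsilon=\varepsilon(\kappa)$, and approximate $\Psi$ by a function $\tilde\Psi$ of the form (16). Let $Z$ have columns $a_i/\sqrt M$, and set
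$$\Theta(u)=\Lambda(Zu-\sqrt M\,v),\qquad u(\xi)_i=h'(\langle a_i,\xi\rangle+y_i).$$
Then
$$\nabla K(u(\xi))=y+\sqrt M\,Z^\top\xi,\qquad\Theta(u(\xi))=\sqrt M\,\Lambda\nabla\tilde\Psi(\xi).$$
In the variables $u=u(\xi)$ and $p=\sqrt M\,P$, VAPP is therefore exactly (15) with $\tilde\Psi$ in place of $\Psi$. Start it from the point given by Proposition 1.

The functions $\tilde\Psi$ are convex, so their gradients converge to $\nabla\Psi$ uniformly on compact subsets of the open ball [17, Theorem 25.7]. Only $t$ steps are involved. A sufficiently accurate approximation thus gives $\|\Theta(u^t)\|\ge\sqrt M/(3T_0)$.

For unit vectors $e$, the quantity $\tilde\Psi(e/2)+\tilde\Psi(-e/2)-2\tilde\Psi(0)$ tends uniformly to $\frac14$. Since $1/B\le h''\le1$, it lies between $\|Z^\top e\|^2/(4B)$ and $\|Z^\top e\|^2/4$. We may thus assume $\frac12I\preceq ZZ^\top\preceq2BI$. Then $A=\Lambda Z$ has full row rank, and $\|A\|\le\tau$ for large $T_*$.

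Finally, $\tilde\Psi$ has a minimizer $\xi^*$ near $0$, and $(u(\xi^*),0)$ is a saddle point. By conjugacy,
$$D(u(\xi^*),u^0)=M\big(\tilde\Psi(\xi^0)-\tilde\Psi(\xi^*)\big)\le2M.$$
Hence $R\le3\sqrt M$ and $\|\Theta(u^t)\|\ge R/(9T_0)$, which proves the theorem. ∎

Fix $B_G$, $B_\Omega$ and $\tau>0$ with $\sigma>0$. Let $\alpha^*(\kappa,m)$ be the supremum of all $\alpha$ for which a bound $\operatorname{res}(w^t)\le CRt^{-\alpha}$ holds uniformly over $n$, $t$, starting points, and problems with at most $m$ constraints. Theorems 1–3 give the following dichotomy.

**Corollary 1 (The last-iterate exponent).** *If $\kappa$ is quadratic, then $\alpha^*(\kappa,m)=\frac12$ for every $m\ge1$. Otherwise, for $m\ge150$,*
$$2^{-m-1}\le\alpha^*(\kappa,m)\le\lambda^{3-m/50}.$$

## 6 Further issues

The proofs of Theorems 1 and 2 never use finiteness of $n$. They remain valid when $u$ belongs to a Hilbert space.

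The base of the exponential in Corollary 1 is not determined here, and the constant in Theorem 2 has not been optimized. All results concern constant parameters $\epsilon$ and $\gamma$.

Theorem 3 bounds the ratio of the residual to $R$, and both $n$ and $R$ may grow with $t$. One can normalize to $R=1$ by replacing $\kappa$ with $\kappa(R\,\cdot)/R^2$, which satisfies Assumption 2 with the same constants. No lower bound is claimed for one fixed smooth $\kappa$ together with bounded $R$.

## 7 Appendix

### A₁: Proof of Lemma 1

Optimality of $u^{k+1}$ means that, for all $u\in\mathbf U$,
$$
\begin{aligned}
&\langle\nabla G(u^k)+\nabla K(u^{k+1})-\nabla K(u^k),u-u^{k+1}\rangle+J(u)-J(u^{k+1})\\
&\qquad+\langle q^k,\nabla\Omega(u^k)(u-u^{k+1})+\Phi(u)-\Phi(u^{k+1})\rangle\ge0.
\end{aligned}\tag{17}
$$
The function $G+\langle q^k,\Omega\rangle$ is convex with $B_S$-Lipschitz gradient. Together with the three-point identity
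$$D(u,v)-D(u,v')=D(v',v)+\langle\nabla K(v')-\nabla K(v),u-v'\rangle,\tag{18}$$
this gives (2).

The two projections and the Lipschitz property of $\Theta$ give
$$
\begin{aligned}
\langle p-p^{k+1},\Theta(u^{k+1})\rangle&\le\langle p-p^{k+1},p^{k+1}-p^k\rangle,\\
\langle p^{k+1}-q^k,\Theta(u^k)\rangle&\le\langle p^{k+1}-q^k,q^k-p^k\rangle,\\
\langle p^{k+1}-q^k,\Theta(u^{k+1})-\Theta(u^k)\rangle&\le\tfrac12\|p^{k+1}-q^k\|^2+\tfrac{\tau^2}2\|u^{k+1}-u^k\|^2.
\end{aligned}
$$
Their sum is (3).

By (17) and convexity,
$$L(u^{k+1},q^k)-L(u,q^k)\le(B+B_S)\|u^{k+1}-u^k\|\,\|u-u^{k+1}\|.$$
By (1), replacing $q^k$ with $p^{k+1}$ adds at most $\tau^2$ to the coefficient. This proves (4).

Adding (2) and (3) at $w^*$ gives the first part of (5). By (4) and the subdifferential sum rule, $L(\cdot,p^{k+1})+I_{\mathbf U}$ has a subgradient of norm at most $(B+1)r_k$ at $u^{k+1}$. Moreover $p^k-p^{k+1}\in\mathcal N_{\mathbf C^*}(p^{k+1})-\Theta(u^{k+1})$. With (1), this gives the second part. ∎

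### A₂: Proof of Lemma 2

Write $u_-,u,u_+$ for $u^{k-1},u^k,u^{k+1}$, and use $p_-,p,q_-,q$ similarly. Put
$$d_-=u-u_-,\qquad d=u_+-u,\qquad\Delta=d-d_-,\qquad f=p-q_- .$$

*Step 1. Lower bound.* By (2), $L(u,q)-L(u_+,q)\ge(1-B_S/2)\|d\|^2$. The projection defining $q$ gives $\langle q-p,\Theta(u)\rangle\ge\|q-p\|^2$. Hence
$$V_k\ge\tfrac{1-B_S}2\|d\|^2-\tau\|d\|\|q-p\|+\tfrac12\|q-p\|^2\ge\tfrac\sigma4r_k^2 .$$
The last inequality holds because twice this quadratic form has determinant $\sigma$ and trace at most $2$.

*Step 2. Upper bound.* The projection defining $p$ gives
$$L(u,x)-L(u,p)\le\langle p-p_-,x-p\rangle\qquad(x\in\mathbf C^*).\tag{19}$$
Taking $x=q$, we obtain
$$V_k\le L(u,p)-L(u_+,p)+\tfrac12\|p-p_-\|^2-\tfrac12\|d\|^2.\tag{20}$$
By (4) and (1), this is at most $2\|d_-\|\|d\|-\frac12\|d\|^2+r_{k-1}^2\le3r_{k-1}^2$.

*Step 3. Monotonicity.* Let $k\ge2$. The projection defining $q_-$ gives $L(u_-,p)-L(u_-,q_-)\le\langle q_--p_-,f\rangle$. Combining this with (19) at $x=p_-$ yields
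$$V_{k-1}\ge L(u_-,p)-L(u,p)+\tfrac12\|p-p_-\|^2+\tfrac12\|f\|^2-\tfrac12\|d_-\|^2 .$$
Subtract (20):
$$V_{k-1}-V_k\ge L(u_-,p)-2L(u,p)+L(u_+,p)+\langle d_-,\Delta\rangle+\tfrac12\|\Delta\|^2+\tfrac12\|f\|^2.\tag{21}$$

Split $L(\cdot,p)=F+E$, where $F=G+\langle p,\Omega\rangle$ and $E=J+\langle p,\Phi\rangle$. Apply (17) at iteration $k-1$ to the midpoint $(u_-+u_+)/2=u+\Delta/2$. By (H₃), replacing $q_-$ with $p$ costs at most $\tau\|f\|\|\Delta\|/2$. Convexity of $E$ then gives
$$E(u_-)-2E(u)+E(u_+)\ge-\langle\nabla F(u_-)+d_-,\Delta\rangle-\tau\|f\|\|\Delta\|.$$
Since $F$ is convex with $B_S$-Lipschitz gradient,
$$
\begin{aligned}
F(u_-)-2F(u)+F(u_+)&\ge\langle\nabla F(u),\Delta\rangle+\frac{\|\nabla F(u)-\nabla F(u_-)\|^2}{2B_S}\\
&\ge\langle\nabla F(u_-),\Delta\rangle-\tfrac{B_S}2\|\Delta\|^2 .
\end{aligned}
$$
If $B_S=0$, the final bound is immediate. Substitution in (21) gives
$$V_{k-1}-V_k\ge\tfrac{1-B_S}2\|\Delta\|^2-\tau\|f\|\|\Delta\|+\tfrac12\|f\|^2\ge0.\qquad∎$$

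### A₃: Proof of Lemma 3

Write $h=S/Q$, $\rho=\rho(S)$, $\pi=\pi(S)$ and $\nu^2=\rho^2/Q+Q^2\rho\pi$. Constants in this proof depend only on $B$.

*Step 1. A mean-square estimate.* For $1\le s<S$, sum (6) over $k\in W_s$ with $j=t-s-1$. Since $\bar\ell_s-\ell_j=(s+1)(\bar\ell_s-\bar\ell_{s+1})$, we get
$$
\frac{D(u^{t-s},u^t)}{s(s+1)}\le\bar\ell_{s+1}-\bar\ell_s+\frac{\|\bar q_s-p^{t-s-1}\|^2-\|\bar q_s-p^{t-s}\|^2}{2(s+1)}.\tag{22}
$$
Choose an integer $g\in[h,2h)$ with $\|p^{t-g}-\bar q_S\|\le Q\pi$. We sum (22) over $g\le s<S$.

Averaging (6) over $k\in W_S$ and $j\in W_g$ bounds the telescoping part:
$$\bar\ell_S-\bar\ell_g\le\frac{B\rho^2}{2S}+\frac{Q\rho\pi}{2h}.$$

Sum the remaining part by parts. Its boundary terms contribute at most $\rho^2/(2S)$. Since $\|\bar q_s-\bar q_{s-1}\|\le\rho/s$, each interior term, $g<s<S$, satisfies
$$
\frac{\|\bar q_{s-1}-p^{t-s}\|^2}{2s}-\frac{\|\bar q_s-p^{t-s}\|^2}{2(s+1)}\le\frac{2\rho}{s^2}\|\bar q_{s-1}-p^{t-s}\|.
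$$
Here $\|\bar q_{s-1}-\bar q_S\|\le Q\pi$ and $\sum_s\|p^{t-s}-\bar q_S\|\le S\pi$. The interior terms therefore total at most $4Q^2\rho\pi/h$.

Keep only $2h\le s\le5h$ on the left, and use $\sum_s\|p^{t-s}-\bar q_S\|^2\le S\rho\pi$. With $\hat w=(u^t,\bar q_S)$, this gives
$$\sum_{s=2h}^{5h}\|w^{t-s}-\hat w\|^2\le Ch\nu^2.\tag{23}$$

*Step 2. A uniform estimate.* By (23), there are $i\in[t-5h,t-4h]$ and $i'\in[t-3h,t-2h]$ such that $w^i$ and $w^{i'}$ are within $C\nu$ of $\hat w$. Let $\hat z$ be the mean of $z^j$ over $i\le j<i'$. By (1) and (23), $\|\hat z-\hat w\|\le C\nu$.

Add (6) to the same inequality with $j$ and $k$ exchanged, and average over $i\le j<i'$:
$$\mathcal D(\hat z,w^{k+1})\le\mathcal D(\hat z,w^k)+\frac{\mathcal D(z^k,w^i)-\mathcal D(z^k,w^{i'})}{i'-i}.$$
Let $M=\max_{i'\le k\le t}\|w^k-\hat z\|$. For $i'\le k<t$, (1) and (18) bound the last term by $C\nu(M+\nu)/h$. Summing over at most $3h$ steps gives $M^2\le C\nu(M+\nu)$. Thus $M\le C\nu$, and (1) yields $\rho(h)\le C\nu$. ∎

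### A₄: Proof of Lemma 4

Let $\ell_I$ denote the mean of $\ell_k$ on an interval $I$. For any scale $S'$ and intervals $I,I'\subset W_{S'}$, averaging (6) in both orders gives
$$|\ell_I-\ell_{I'}|\le C\rho(S')^2\big(1/|I|+1/|I'|\big).$$
Apply this to consecutive windows. Since $\bar\ell_T=0$ and $2b<1$, (8) gives, for critical $S$,
$$|\bar\ell_S|\le C\sum_{\text{scales }S'>S}\frac{\rho(S')^2}{S'}\le C\,\frac{\rho(S)^2}S .$$
Comparing $I$ with $W_S$, we conclude that
$$\Big|\sum_{k\in I}\ell_k\Big|\le C\rho(S)^2\qquad\text{for every critical }S\text{ and every interval }I\subset W_S.\tag{24}$$

(i) For an interval mean, average (6) over $k\in I$ and use (24).

For a single point $q^k$, (18) bounds the first bracket of (6) by $C\rho(S)r_k$. It remains to bound $-\ell_k$. Exchange the indices in (6) and average over the other index in $W_S$. With (1), this gives
$$\bar\ell_S-\ell_k\le C\rho(S)^2/S+C\rho(S)r_k,$$
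and the assertion follows.

(ii) The sequence
$$E_k(a)=\tfrac12\|a-p^k\|^2+\sum_{j=k}^{t-1}(\ell_j+\eta),\qquad t-s\le k\le t,$$
is nonincreasing. The inequality $E_t(a)\le E_k(a)$, together with (24) at scale $s$, gives (10). The total decrease of this sequence is at most $C\rho(S)\rho(s)+\eta s$. Since $E_k(a)-E_k(a')$ equals a constant minus $\langle a-a',p^k\rangle$, (11) follows. ∎

### A₅: Proof of Proposition 1

*Step 1. The curve.* Let $1<\lambda\le7/6$, $T_j=T_0^{\lambda^j}$, $\omega_j=T_j^{-2/3}$ and $M_j=T_j^{1/48}$. Take $T_0$ large enough that $T_{j+1}\ge4T_j$.

Fix a smooth $\vartheta:\mathbf R\to[0,\pi/2]$, equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[-\frac12,\infty)$. For $j\ge0$, put
$$a_j(s)=\sin\vartheta(s/T_{j+1})\,\cos\vartheta(s/T_j).$$
The function $a_j$ is supported in $I_j=[-T_{j+1},-T_j/2]$. At most two of these functions are nonzero at any time, and $\sum_ja_j(s)^2=1$ for $s\le-T_0$.

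Block $j$ consists of $25$ complex coordinates, regarded as $50$ real ones. Its frequencies are $\nu_{j,0}=\omega_j$ and $\nu_{j,l}=\omega_j(1+M_j^{-l})$ for $1\le l\le24$. Let $\Lambda$ multiply each coordinate by its frequency, and define
$$\varphi_{j,l}(s)=\frac{a_j(s)e^{i\nu_{j,l}s}}{5\nu_{j,l}},$$
$$
\begin{aligned}
\xi(s)&=\Lambda\big(2\varphi(s)-\varphi(s-1)\big),\qquad P(s)=\varphi(s)-\varphi(s+1),\\
g(s)&=-\Lambda^{-1}\big(\varphi(s+1)-2\varphi(s)+\varphi(s-1)\big).
\end{aligned}
$$
Direct substitution gives
$$\xi(s+1)=\xi(s)-\Lambda\big(P(s)+\Lambda g(s)\big),\qquad P(s+1)=P(s)+\Lambda g(s+1).\tag{25}$$
It remains to find an admissible $\Psi$ with $\nabla\Psi(\xi(s))=g(s)$.

*Step 2. The required perturbation is small.* Fix $j\ge1$, and write $T=T_j$, $\omega=\omega_j$, $\mu=T^{-1/3}$ and $d=T^{-1/24}$.

The notation $x\lesssim y$ means $x\le CT^{C(\lambda-1)}y$, where $C$ depends only on the number of derivatives taken. Only finitely many such estimates will be used. We fix $\lambda$ so that $C(\lambda-1)\le1/200$ in all of them, and then take $T_0$ large.

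Within distance $1/\omega$ of $I_j$, only blocks $j-1,j,j+1$ are nonzero. On this range $\|\Lambda\varphi\|=1$. Differentiation and Taylor's formula give
$$
\begin{aligned}
\|\varphi^{(r)}\|&\lesssim\omega^{r-1},&\|(\varphi''+\Lambda^2\varphi)^{(r)}\|&\lesssim\mu\omega^{r+1},\\
\|(\xi-\Lambda\varphi)^{(r)}\|&\lesssim\omega^{r+1},&\|(g+\Lambda^{-1}\varphi'')^{(r)}\|&\lesssim\omega^{r+2}.
\end{aligned}
$$
They also give $\big|\|\varphi'\|^2-1\big|\lesssim\mu$ and $\omega\lesssim\|\xi'\|$. Put
$$f=g-\xi,\qquad\psi(s)=1-\tfrac12\|\varphi'(s)\|^2-\tfrac12\|\xi(s)\|^2+\int_{-\infty}^s\big(\langle g,\xi'\rangle+\langle\varphi'',\varphi'\rangle\big).$$
Then $\psi'=\langle f,\xi'\rangle$. The integrand has absolute value $\lesssim\omega^2$, so its absolute integral over this range is $\lesssim\omega^2T=\mu$. The corresponding bounds for $I_{j+1},I_{j+2},\dots$ decrease geometrically. Hence
$$\|\xi^{(r)}\|\lesssim\omega^r,\qquad\|f^{(r)}\|+|\psi^{(r)}|\lesssim\mu\omega^r.\tag{26}$$

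*Step 3. The curve has no close returns.* Let $x(s)\in\mathbf R^{150}$ be the projection of $\xi(s)$ onto blocks $j-1,j,j+1$. For any fixed constant $C$, we claim that
$$s\in I_j,\quad s'\in\mathbf R,\quad\|x(s)-x(s')\|\le Cd\qquad\Longrightarrow\qquad\omega|s-s'|\lesssim d.\tag{27}$$

One of these blocks, say block $k$, has $a_k(s)\ge1/\sqrt2$. In that block, $\xi-\Lambda\varphi=O(\omega_k)=O(d)$ at all times. Thus $a_k(s')\ge\frac12$, and every $\nu_{k,l}(s-s')$ is within $O(d)$ of $2\pi\mathbb Z$.

Put $y=\omega_k(s-s')$. Each $yM_k^{-l}$, $0\le l\le24$, is then within $O(d)$ of $2\pi\mathbb Z$. Since $s,s'\in I_k$, we have $|y|\le T_k^{\lambda-2/3}\le M_k^{24}$. Whenever $|y|M_k^{-l}\le1$, it follows that $|y|M_k^{-l}=O(d)$, and hence that $|y|M_k^{-l+1}\le1$. Downward induction from $l=24$ gives $|y|=O(d)$, which proves (27).

*Step 4. Extension from the curve.* Define
$$\psi_j=a_j^2\psi,\qquad f_j=a_j^2f+(a_j^2)'\psi\,\xi'/\|\xi'\|^2 ,$$
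both taken as zero outside $I_j$. They satisfy the bounds (26), and $\psi_j'=\langle f_j,x'\rangle$.

Take a smooth partition of unity $\{\chi\}$ of $\mathbf R^{150}$, formed by lattice translates of one bump at scale $d$. Suppose $\operatorname{supp}\chi$ contains $x(s_0)$ for some $s_0\in I_j$, and let $e=x'(s_0)/\|x'(s_0)\|$.

On $|s-s_0|\le\sqrt d/\omega$, the function $s\mapsto\langle e,x(s)\rangle$ has derivative at least $\frac12\|x'(s_0)\|$. Its range contains $\langle e,\operatorname{supp}\chi\rangle$ in its interior. Composing its inverse with $\langle e,\cdot\rangle$ gives a smooth function $\varsigma$ near $\operatorname{supp}\chi$, and the derivatives of $\omega\varsigma$ are $\lesssim1$. By (27), $\varsigma(x(s))=s$ whenever $x(s)\in\operatorname{supp}\chi$. Set
$$F_\chi(y)=\psi_j(\varsigma(y))+\big\langle f_j(\varsigma(y)),\,y-x(\varsigma(y))\big\rangle .$$
For all other $\chi$, set $F_\chi=0$.

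In both cases, $F_\chi$ has value $\psi_j(s)$ and gradient $f_j(s)$ at every point $x(s)\in\operatorname{supp}\chi$. Therefore $F_j=\sum_\chi\chi F_\chi$ satisfies
$$F_j(x(s))=\psi_j(s),\qquad\nabla F_j(x(s))=f_j(s)\qquad(s\in\mathbf R).$$
Moreover $\|\nabla^rF_j\|\lesssim\mu d^{-r}$. The support of $F_j$ lies within $O(d)$ of the arc $x(I_j)$, which is near the unit sphere and has length $\lesssim T^{1/3}$. Its volume is thus $\lesssim T^{1/3}d^{149}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\int(1+\|\zeta\|)^3|\hat F_j|\le Cd^{-78}\big(\|F_j\|_{L^2}+d^{79}\|\nabla^{79}F_j\|_{L^2}\big)\lesssim\mu T^{1/6}d^{-7/2}=T^{-1/48}.
$$
This is at most $\varepsilon$ for large $T_0$, uniformly in $j$.

*Step 5. Conclusion.* On blocks $0,\dots,N+1$, put $\Psi=\frac12\|\cdot\|^2+\sum_{j=1}^NF_j$. It is $\varepsilon$-admissible and equals $\frac12\|\xi\|^2$ for $\|\xi\|\le\frac12$.

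On $[-T_{N+1}/2,-T_1]$ we have $\sum_{j=1}^Na_j^2=1$. Hence, on this interval,
$$\nabla\Psi(\xi(s))=g(s),\qquad\Psi(\xi(s))=\tfrac12\|\xi(s)\|^2+\psi(s).$$
The interval contains the times $s_k=-T_1-t+k$ for $0\le k\le t$. By (25), the points $(\xi(s_k),P(s_k))$ solve (15), and Step 2 gives the three upper bounds in the proposition. At time $-T_1$, block $1$ of $g$ has norm at least $\frac12$. Thus $\|\Lambda g\|\ge\omega_1/2\ge1/(2T_0)$. ∎

### A₆: Proof of Lemma 5

The closure of the functions (16) is a convex cone. Let $\mu$ be a finite signed measure on $\{\|\xi\|\le2\}$ that is nonnegative on this cone. By the Hahn–Banach theorem, it suffices to show that $\int\Psi\,d\mu\ge0$. Constants below depend only on $\kappa$.

*Step 1. Reduction to one variable.* The measure $\mu$ annihilates affine functions. For a unit vector $e$, its image under $\langle e,\cdot\rangle$ is therefore $\varrho''$ for a continuous $\varrho$ supported in $[-2,2]$. The function $g=h''$ takes values in $[1/B,1]$ and is not a.e. constant. We have
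$$H(a,y):=\int g(y+ax)\varrho(x)\,dx\ge0\qquad(a\ne0,\ y\in\mathbf R).$$
Letting $a\to0$ at a Lebesgue point of $g$ shows that
$$m_e:=\int\varrho=\tfrac12\int\langle e,\xi\rangle^2d\mu\ge0.$$

Define the finite quantity $\Gamma=\sup_\zeta(1+|\zeta|)^{-1}\big|\int e^{i\zeta x}\varrho(x)\,dx\big|$. We shall prove that $\Gamma\le Cm_e$. For a smooth function $E$, multiplication by a cutoff and Fourier inversion give
$$\Big|\int e^{i\zeta x}E(x)\varrho(x)\,dx\Big|\le C\Gamma(1+|\zeta|)\|E\|_{C^3[-3,3]}.\tag{28}$$

*Step 2. Extraction of a narrow frequency band.* Since $g$ is real, bounded and nonconstant, there is a Schwartz function $\phi_*$, with spectrum in a compact interval of $(0,\infty)$, such that $g*\phi_*\ne0$.

Choose a Schwartz function $\phi$ whose Fourier multiplier is supported in $[-1,1]$ and has integer translates summing to $1$. For small $\theta>0$, put $\phi_j(y)=\theta\phi(\theta y)e^{ij\theta y}$. Then $g*\phi_*=\sum_jg*\phi_j*\phi_*$, with $O(1/\theta)$ nonzero terms. Hence $\|g*\phi_j\|_\infty\ge c\theta$ for some $j$ with $\nu=j\theta\in[c,C]$.

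Choose $y_0$ at which $|g*\phi_j|$ is at least half its supremum, and let $\chi=\phi_j/(g*\phi_j)(y_0)$. Then
$$|\chi(y)|\le\frac C{1+\theta^2y^2},\qquad(g*\chi)(y_0+x)=e^{i\nu x}E(x),\qquad E(0)=1 .$$
The function $E$ is bounded by $2$ and has spectrum in $[-\theta,\theta]$. Bernstein's inequality gives $|E^{(r)}|\le2\theta^r$.

*Step 3. Use of positivity.* Given $\zeta>0$, take $\theta=\theta_1/(1+\zeta)$, with $\theta_1$ a small constant, and let $a=\zeta/\nu$. Since $H\ge0$,
$$
\begin{aligned}
\Big|\int e^{i\zeta x}E(ax)\varrho(x)\,dx\Big|&=\Big|\int\chi(y)H(a,y_0-y)\,dy\Big|\\
&\le C\int\frac{H(a,y_0-y)+H(-a,y_0-y)}{1+\theta^2y^2}\,dy\\
&=C\int\big(g_\theta(ax)+g_\theta(-ax)\big)\varrho(x)\,dx,
\end{aligned}
$$
where $g_\theta(x)=\int g(y_0+x-y)(1+\theta^2y^2)^{-1}dy$.

We have $|g_\theta^{(r)}|\le C\theta^{r-1}$ for $0\le r\le3$. Therefore, in $C^3[-3,3]$,
$$\|E(a\,\cdot)-1\|\le C\theta_1,\qquad\|g_\theta(a\,\cdot)+g_\theta(-a\,\cdot)-2g_\theta(0)\|\le Ca^2\theta\le C\theta_1(1+\zeta).$$
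Apply (28) to these two errors, at frequencies $\zeta$ and $0$ respectively. This gives
$$\Big|\int e^{i\zeta x}\varrho(x)\,dx\Big|\le(1+\zeta)\big(C\theta_1\Gamma+Cm_e/\theta_1\big).$$
Negative frequencies follow by conjugation. Take the supremum over $\zeta$, and fix $\theta_1$ with $C\theta_1\le\frac12$. We obtain $\Gamma\le Cm_e$.

*Step 4. Return to several variables.* By Step 1, the matrix $\Sigma=\int\xi\xi^\top d\mu$ is positive semidefinite. For a vector $\zeta=\|\zeta\|e$, Step 3 gives
$$\Big|\int e^{i\langle\zeta,\xi\rangle}d\mu\Big|\le C(1+\|\zeta\|)^3\langle e,\Sigma e\rangle .$$
If $e$ is supported on the coordinates of $F_j$, then $\langle e,\Sigma e\rangle$ is at most the trace of $\Sigma$ on those coordinates. Each coordinate is used at most three times, so
$$\int\Psi\,d\mu\ge\big(\tfrac12-3C\varepsilon\big)\operatorname{tr}\Sigma\ge0$$
for $\varepsilon\le1/(6C)$. ∎
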